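\documentclass[11pt,fleqn]{article}
\usepackage{geometry}
\usepackage{amsthm,amsmath,amssymb,mathrsfs}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{condition}{Condition}[section]
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\cp}{cp}
\def\X{\mathbb{X}}
\def\E{\mathbb{E}}
\def\F{\mathbb{F}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\scrM{\mathscr{M}}

\title{The sharp truncation exponent for convergence parameters of multiple block tri-diagonal matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If an irreducible nonnegative $d$-fold block tri-diagonal matrix with boundaries is truncated to the levels $\{0,\dots,L\}^d$, its spectral radius approximates the reciprocal of its convergence parameter. We find the exponent of the worst-case error. We assume that the number of phases is fixed, that the positive elements are bounded above and below, and that neighboring states with the same phase communicate in a bounded number of steps.
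First, we show that the error is $O(L^{-2/(d+1)}\log^3L)$ uniformly over such matrices. For every $d\ge2$, examples with $2d$ phases show that no uniform bound has a better exponent. With one phase, the best exponent is still $(2+o(1))/d$ as $d\to\infty$.
Second, for a multi-dimensional QBD process that is irreducible together with its induced Markov additive processes, we estimate the error made when Ozawa's bounds for the decay rates are evaluated with finite matrices.

\smallskip
{\it Keywords}: Nonnegative matrix, convergence parameter, truncation, quasi-birth-and-death process, Markov additive process, large deviations
\end{abstract}

\section{Introduction}

We ask how large a finite matrix must be in order to reproduce the convergence parameters that arise from a multi-dimensional quasi-birth-and-death process (QBD process for short). Such a process has a skip-free level in an orthant and a phase in a finite set $S_0$. Ozawa \cite{Ozawa16} bounded the decay rates of its stationary distribution in terms of the convergence parameters of matrices $P^\alpha_*(\theta)$. These are obtained by removing the boundaries in a set $\alpha$ of coordinates and taking moment generating functions in those coordinates. They are nonnegative, usually not stochastic, and block tri-diagonal in each remaining coordinate.

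When the boundary blocks agree with the interior ones, Lemma 2.6 of \cite{Ozawa16} eliminates the remaining coordinates one by one and leaves a finite matrix. With other boundary blocks it gives only an inequality. Remark 3.1 of \cite{Ozawa16} points out the resulting trade-off: each boundary that is kept makes the bound tighter and its evaluation harder. Our question is exactly how much harder.

Let $P$ be a nonnegative $d$-fold block tri-diagonal matrix on $\Z_+^d\times S_0$, and let $P_L$ be its restriction to $\{0,\dots,L\}^d\times S_0$. Put
\begin{equation}
\Delta_L(P)=\cp(P)^{-1}-\spr(P_L).
\end{equation}
For the simple random walk killed outside the orthant, $\Delta_L(P)=1-\cos(\pi/(L+2))$, which has order $L^{-2}$ in every dimension. Boundary blocks change this. Let $\scrM$ be the class of irreducible matrices with a given number of phases, given bounds on the positive elements, and a given bound on the number of steps between neighboring states of the same phase (Condition \ref{cond:class}). For $d\ge2$ we prove
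\begin{equation}
c\,L^{-2/(d+1)}\le\sup_{P\in\scrM}\Delta_L(P)\le C\,L^{-2/(d+1)}\log^3L .
\label{eq:main}
\end{equation}
The upper bound holds for every such class. The lower bound holds for the class with $2d$ phases, when the lower bound on the positive elements is small enough. Thus accuracy $\varepsilon$ requires, in the worst case, a box of side $\varepsilon^{-(d+1)/2+o(1)}$: \textit{each additional boundary multiplies the side by $\varepsilon^{-1/2}$.} For matrices with one phase and $d\ge22$, the lower bound holds with $d-4\lceil\log_2d\rceil$ in place of $d$. In these examples the matrix depends on $L$. When $3$ divides $d$, we also give a fixed one-phase matrix with $\Delta_L(P)\ge cL^{-6/(d+3)}$ for all $L$.

The convergence $\Delta_L(P)\to0$ is classical \cite[Theorem 6.8]{Seneta06}, and truncation of the phase space of a QBD process is studied in \cite{Bean10,Kroese04}. The work closest to our upper bound is the large deviation theory of Dupuis and Ellis \cite{Dupuis95} and Ignatiouk-Robert \cite{Ignatiouk01,Ignatiouk05,Ignatiouk06}. It assumes that any two states communicate in a number of steps proportional to their distance. It describes the logarithm of an $n$-step probability up to an error $o(n)$, with local rate functions given by convergence parameters. We take from it the local processes, their rate functions and the induction over faces. Our Proposition \ref{pr:compare} has error $O(n^{(d-1)/(d+1)}\log^3n)$, and the lower bound in (\ref{eq:main}) shows that this exponent is optimal. We do not require different phases to communicate away from the boundary. To our knowledge, the exponent in (\ref{eq:main}) has not been determined before.

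The main step is to split a polygonal path into a shrinking copy and a growing copy, so that their first-order errors cancel. This device is modeled on the IMS localization formula \cite{Simon83}. We also use Alexander's convex hull method for subadditive functions \cite{Alexander97} and the cyclic shift of fluctuation theory \cite{Spitzer56}. The lower bounds come from walks that run nested loops. They are analyzed by Lyapunov functions, as in \cite{Fayolle95}. Walks in an orthant were used to run programs by Gamarnik \cite{Gamarnik07}, for undecidability results.

The upper bound is proved in Section \ref{sec:upper} and the lower bounds in Section \ref{sec:lower}. Section \ref{sec:QBD} returns to QBD processes, and Section \ref{sec:conclusion} says what remains open.

\medskip
\textit{Notations.}
We write $D=\{1,\dots,d\}$ and $S_0=\{1,\dots,s_0\}$. The unit vectors are $e_k$, and $1_A=\sum_{k\in A}e_k$. The norm $|x|$ is the maximum norm, and $x_A$ is $x$ with the coordinates outside $A$ set to zero. A path of a matrix is a sequence of steps along positive elements, and its weight is their product. For an irreducible nonnegative matrix $X$ with finite powers, $\cp(X)$ is the radius of convergence of $\sum_nu^n[X^n]_{z,z}$, and $\rho(X)=\cp(X)^{-1}$. Then $\rho(X)=\sup_n[X^n]_{z,z}^{1/n}$, and $\rho(X)$ is the supremum of the spectral radii of the finite principal submatrices \cite[Chapter 6]{Seneta06}. Positive constants $c$ and $C$ may change from line to line.

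\section{Multiple block tri-diagonal matrix and its truncations} \label{sec:upper}

\subsection{Conditions and the upper bound}

Let $P=(P_{x,y};\,x,y\in\Z_+^d)$ be a nonnegative matrix with $s_0\times s_0$ blocks. We denote by $\scrM(d,s_0,M,\delta)$ the class of such matrices that satisfy the following.

\begin{condition} \label{cond:class}
\begin{itemize}
\item[(a1)] $P$ is irreducible, $P_{x,y}=O$ if $|x-y|>1$, and $P_{x,y}$ depends only on $y-x$ and the supports of $x$ and $y$.
\item[(a2)] Every positive element of $P$ lies in $[\delta,1/\delta]$.
\item[(a3)] If $x,y\in\Z_+^d$, $y=x\pm e_k$ and $j\in S_0$, there is a path of at most $M$ steps from $(x,j)$ to $(y,j)$.
\end{itemize}
\end{condition}

In this section, constants depend only on $d,s_0,M$ and $\delta$.

\begin{theorem} \label{th:upper}
For $d\ge1$, $P\in\scrM(d,s_0,M,\delta)$ and $L\ge2$,
\[
0\le\Delta_L(P)\le C\,L^{-2/(d+1)}\log^3L .
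\]
\end{theorem}

We work with $W=\kappa(I+P)^M$, where the constant $\kappa$ makes every row sum at most $e^{-1}$. The steps of $W$ have length at most $M$, and its positive elements are at least a constant $\delta_0$. The elements from $(x,j)$ to $(x,j)$ and to its neighbors $(x\pm e_k,j)$ are positive. If $x_k>M$, then $W_{x+e_k,y+e_k}=W_{x,y}$. Moreover, $W_L\ge\kappa(I+P_L)^M$, and $W_L$ is a principal submatrix of $\kappa(I+P_{L+M})^M$. Hence
\begin{equation}
\rho(W)=\kappa(1+\rho(P))^M .
\label{eq:rhoW}
\end{equation}

For $A\subset D$, we keep only the boundaries indexed by $A$. Let
\[
\X^A=\{x\in\R^d;\ x_k\ge0\mbox{ for }k\in A\},\qquad \E^A=\{x\in\R^d;\ x_A=0\}.
\]
We call $\E^A$ the \textit{edge}. On the lattice points of $\X^A$, put $W^A_{x,y}=W_{x+w,y+w}$, where $w$ is a large integer multiple of $1_{D\setminus A}$. This matrix has the local properties listed for $W$, and it is invariant under lattice translations along the edge. If $B\subset A$ and $x_k>M$ for all $k\in A\setminus B$, the rows of $W^A$ and $W^B$ at $x$ agree.

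We write $i\to_Aj$ if some path of $W^A$ leads from phase $i$ to phase $j$. This relation is transitive, since the level can be moved freely within a phase. If $B\subset A$, then $i\to_Bj$ implies $i\to_Aj$. Mutually accessible phases form an \textit{$A$-class}.

\subsection{Costs of paths and polygons}

For $t\ge0$ and $z,z'\in\X^A\times S_0$, define
\[
c^A(t;z,z')=\min_{n\ge t}\Bigl(-\log[(W^A)^n]_{\lfloor z\rfloor,\lfloor z'\rfloor}\Bigr),
\]
where $\lfloor\cdot\rfloor$ rounds the level down. This cost is nondecreasing in $t$ and subadditive under concatenation. When it is finite, a minimizing $n$ satisfies $n\le c^A(t;z,z')$, by the bound on the row sums. We have
\begin{equation}
\begin{aligned}
&c^A(t;(x,j),(y,j))\le C(1+t+|x-y|),\\
&c^A(0;(x,i),(x,j))\le C\quad\mbox{if $B\subset A$, $x\in\E^B$ and $i\to_Bj$.}
\end{aligned}
\label{eq:crude}
\end{equation}
For the second bound, note that $i\to_Bj$ is witnessed by fewer than $s_0$ single steps of $W^B$. Each can be translated to start at a point $x'$ with $x'_k\le M+1$ for $k\in B$ and $x'_k=\lfloor x_k\rfloor+M+1$ for $k\notin B$. There it is a step of $W^A$.

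For $\xi=(t,v)\in\R_+\times\E^A$, put $\|\xi\|=t+|v|$ and
\[
f^{A,j}(\xi)=c^A(t;(0,j),(v,j))+C_0,\qquad \ell^{A,j}(\xi)=\lim_{s\to\infty}s^{-1}f^{A,j}(s\xi).
\]
The constant $C_0$ absorbs rounding, so that $f^{A,j}$ is subadditive. Thus the limit exists and $\ell^{A,j}\le f^{A,j}$. The function $\ell=\ell^{A,j}$ is subadditive, positively homogeneous and nondecreasing in $t$. Since a displacement $v$ takes at least $|v|/M$ steps,
\begin{equation}
\max\{t,|v|/M\}\le\ell(t,v)=\ell(\max\{t,|v|/M\},v)\le C(t+|v|).
\label{eq:ell}
\end{equation}
The following second-order estimate is proved in Appendix \ref{app:convex}.

\begin{lemma} \label{le:second}
For $t>0$, $0<p<1$ and $v,w\in\E^A$,
\[
\ell(pt,pv+w)+\ell((1-p)t,(1-p)v-w)\le\ell(t,v)+\frac{C|w|^2}{p(1-p)t}.
\]
\end{lemma}

An \textit{$A$-polygon} is a finite sequence of consecutive moves in $\X^A\times S_0$. Each move has a type $B\subset A$ and is of one of two kinds.
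\begin{itemize}
\item A \textit{segment} goes from $(x,j)$ to $(y,j)$, where $x,y\in\E^B$. It has a duration $t\ge0$ and cost $\ell^{B,j}(t,y-x)$.
\item A \textit{switch} goes from $(x,i)$ to $(x,j)$, where $x\in\E^B$ and $i\to_Bj$. Its duration and cost are zero.
\end{itemize}
We write $T(\gamma)$ and $J(\gamma)$ for the total duration and cost of a polygon $\gamma$. By (\ref{eq:ell}), $T(\gamma)\le J(\gamma)$, and $\gamma$ has length at most $MJ(\gamma)$. Subdividing segments and translating along the edge change neither $T$ nor $J$. Scaling space and time by $s>0$ multiplies both by $s$.

\begin{lemma} \label{le:straight}
If an $A$-polygon $\gamma$ goes from $(x,j)$ to $(y,j)$ with $x,y\in\E^A$, then $\ell^{A,j}(T(\gamma),y-x)\le J(\gamma)$.
\end{lemma}
\begin{proof}
It suffices to show that a move from $z$ to $z'$ with duration $t$ and cost $J$ satisfies $c^A(st;sz,sz')\le sJ+o(s)$. For a switch, use (\ref{eq:crude}). Translate a segment of type $B$ by $\epsilon1_{A\setminus B}$, divide it into $q$ equal parts and scale by $s$. Each part has $c^B$-cost $sJ/q+o(s)$, and the paths that give this cost have at most that many steps. If $q>MJ/\epsilon$ and $s$ is large, their coordinates in $A\setminus B$ stay above $M$, so they are paths of $W^A$. Undoing the translation costs $C(1+\epsilon s)$, and $\epsilon$ is arbitrary.
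\end{proof}

A \textit{bundle} is the set, assumed nonempty, of all paths of $W^A$ with given end states $z,z'$ and a given number $n$ of steps. Its duration is $T=n$ and its cost is $J=-\log[(W^A)^n]_{z,z'}$, so that $T\le J\le CT$. A \textit{route} is a polygon or a bundle. We use two operations on bundles.

\textit{Cutting.} Record on each path a bounded number of times and the states at those times. There are at most $(2+T)^C$ records. Keeping the record of greatest total weight raises the cost by at most $C\log(2+T)$.

\textit{Replacing one step.} A single step from $(x,i)$ to $(y,j)$ can be replaced by a polygon of duration $1$ and cost at most $C$. Indeed, $i\to_Bj$ for $B=\{k\in A;\,x_k\le M\}$, so we may move to $x_{D\setminus B}$, switch, and move to $y$.

Define the error functions
\[
\omega_0(J)=\log^2(2+J),\qquad\omega_m(J)=(2+J)^{\frac{m-1}{m+1}}\log^3(2+J)\quad(m\ge1).
\]

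\begin{proposition} \label{pr:compare}
Let $A\subset D$ and $m=|A|$.
\begin{itemize}
\item[(i)] Every $A$-polygon $\gamma$ from $z$ to $z'$ satisfies $c^A(T(\gamma);z,z')\le J(\gamma)+C\omega_m(J(\gamma))$.
\item[(ii)] For every bundle $\gamma$, there is an $A$-polygon with the same end states, duration at least $T(\gamma)$, and cost at most $J(\gamma)+C\omega_m(J(\gamma))$.
\end{itemize}
\end{proposition}

The proof is by induction on $m$. Until it is complete, we fix $A$ and assume the proposition for all proper subsets of $A$. Put $\eta_0(J)=\log(2+J)$, $\eta_1=\omega_0$, and $\eta_m=\omega_m$ for $m\ge2$. For $R\ge1$,
\begin{equation}
\sum_{i\ge0}\frac{\eta_m(2^iR)}{2^iR}\le C\,\frac{\eta_m(R)}{R},\qquad\sum_{0\le i\le\log_2R}\eta_m(2^{-i}R)\le C\omega_m(R).
\label{eq:sums}
\end{equation}

\subsection{Leading a route to the edge}

We call a polygon \textit{$\eta$-realizable} if
\[
c^A(T(\gamma');z,z')\le J(\gamma')+\eta
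\]
for every $\gamma'$ obtained from it by scaling with $s\le1$ and translating along the edge. Here $z,z'$ are the end states of $\gamma'$. The errors $\eta$ add under concatenation.

A polygon $\gamma$ is \textit{$K$-flat} if, for some $k\in A$, all its points satisfy $J(\gamma)\le K(1+x_k)$. It is \textit{$K$-full} if $T(\gamma)>0$ and all its points satisfy $|x_A|\le KT(\gamma)$. Below, $K$ is always a constant, on which $C$ may depend, and we omit it.

\begin{lemma} \label{le:real}
Let $\gamma$ be an $A$-polygon of cost $J$.
\begin{itemize}
\item[(i)] It is $C(1+J)$-realizable.
\item[(ii)] If $m=1$ and $\gamma$ is one segment of type $\emptyset$, it is $C\omega_0(J)$-realizable.
\item[(iii)] If $m\ge2$ and $\gamma$ is flat, it is $C\omega_{m-1}(J)$-realizable.
\end{itemize}
\end{lemma}
\begin{proof}
The hypotheses survive scaling down and translating, so it is enough to treat $\gamma'=\gamma$.

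(i) After repeated phases are deleted, fewer than $s_0$ switches remain. Join them using (\ref{eq:crude}).

(ii) Let $A=\{k\}$, and let $\gamma$ go from $(x,j)$ to $(y,j)$. Proposition \ref{pr:compare} for $\emptyset$ gives a bundle of $W^\emptyset$ with duration at least $T(\gamma)$ and cost at most $J+C\omega_0(J)$. Cut it at the first time when the $k$-th coordinate is minimal, and let $i$ be the recorded phase. Exchange the two parts of each path. This map is injective and preserves weight, duration and displacement. The new paths go from phase $i$ to phase $i$, and their $k$-th coordinate never falls below the smaller of its two end values. Started at $\lfloor x\rfloor+(M+1)e_k$, they are therefore paths of $W^A$. Since $i$ and $j$ lie in one $\emptyset$-class, (\ref{eq:crude}) repairs the end states at cost $C$.

(iii) By (i), we may assume that $J$ is large. Then $x_k\ge J/(2K)$ along $\gamma$, so $\gamma$ is a $B$-polygon for $B=A\setminus\{k\}$. Divide it into $q$ parts of cost $J/q$. Each part has $c^B$-cost at most $J/q+C\omega_{m-1}(J/q)$, given by paths of at most $C(1+J/q)$ steps. If $q$ is a large constant and $J$ is large, these paths stay in $x_k>M$ and are paths of $W^A$.
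\end{proof}

The next lemma forces a polygon through the edge at a relative cost of order $N^{-2}$. It is the source of the exponent in Theorem \ref{th:upper}.

\begin{lemma} \label{le:split}
Let $m\ge2$ and $N\ge2$, and let $\gamma$ be a concatenation of flat and full polygons $\beta_1,\dots,\beta_N$. Then there are consecutive polygons $\gamma',\gamma''$ that meet on the edge, such that their concatenation has the end states and duration of $\gamma$ and
\[
J(\gamma')+J(\gamma'')\le J(\gamma)+CJ(\gamma)/N^2 .
\]
Both are $\eta$-realizable with $\eta=C\sum_a\omega_{m-1}(J(\beta_a))+CJ(\gamma)/N^2$.
\end{lemma}
\begin{proof}
Let $\psi$ increase along $\gamma$ from $1/N$ to $\pi/2-1/N$. It increases by the same amount on each $\beta_a$, and linearly in time there. Put $\phi=\cos^2\psi$. On each $\beta_a$ the increase is at most $2/N$, so $\sin\psi$ and $\cos\psi$ vary by a factor of at most $3$.

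We make two copies of $\gamma$. At the vertex corresponding to $x$, their $A$-coordinates are $\phi x_A$ and $(1-\phi)x_A$. Both copies keep all the switches. Consider a segment of $\beta_a$ of type $B$, from $x$ to $y=x+v$, with duration $t$. Let $p$ and $p'$ be the values of $\phi$ at its ends, and put $w=(p'-p)y_A\in\E^B$. In the two copies, give this segment the duration and displacement
\[
(pt,\ pv+w)\quad\mbox{and}\quad((1-p)t,\ (1-p)v-w).
\]
This agrees with the prescribed $A$-coordinates and defines the increments of the other coordinates. Both new segments have type $B$. If $t=0$, then $w=0$ and the total cost is unchanged. Otherwise, fullness gives
\[
|w|\le C\sqrt{p(1-p)}\,\frac{t}{NT(\beta_a)}\,|y_A|\le C\sqrt{p(1-p)}\,\frac tN .
\]
By Lemma \ref{le:second}, the cost rises by at most $Ct/N^2$. The total rise is at most $CJ(\gamma)/N^2$.

Let $\phi_a$ be the initial value of $\phi$ on $\beta_a$. The sum of $|w|$ over $\beta_a$ is at most $C\phi_aT(\beta_a)$. Hence the first copy of $\beta_a$ costs at most $C\phi_aJ(\beta_a)$, while its $k$-th coordinate is at least $c\phi_ax_k$ for $k\in A$. So this copy is flat. The same argument with $1-\phi$ applies to the second copy.

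At each of the four ends of the copies, the factor $\phi$ or $1-\phi$ is within $N^{-2}$ of $0$ or $1$. Change it to that value by adding a segment of type $\emptyset$ and duration zero. By fullness, these segments cost at most $CJ(\gamma)/N^2$. The first copy now leads from the initial state of $\gamma$ to the edge. Start the second copy from that point of the edge. Since the displacements add up to that of $\gamma$, it ends at the final state of $\gamma$.

The first copy ends in the final phase of $\gamma$, and the second starts in its initial phase. The word ``consecutive'' in the statement refers to levels. When these two phases lie in one $A$-class, as they do in every application below, a switch of type $A$ joins the copies into one polygon. Realizability follows from Lemma \ref{le:real}(i) and (iii).
\end{proof}

\begin{lemma} \label{le:normal}
Let $\gamma$ be a route from $z$ to $z'$ whose end phases lie in the $A$-class of $j$. Put $g=f^{A,j}$ if $\gamma$ is a bundle, and $g=\ell^{A,j}$ if it is a polygon. With $\eta=C\eta_m(J(\gamma))$, one of the following holds.
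\begin{itemize}
\item[(i)] There is an $\eta$-realizable polygon from $z$ to $z'$ with duration at least $T(\gamma)$ and cost at most $J(\gamma)+\eta$.
\item[(ii)] There are $t\ge0$, $u,u'\in\E^A$, and $\eta$-realizable polygons $\gamma_1$ from $z$ to $(u,j)$ and $\gamma_2$ from $(u',j)$ to $z'$, such that
\[
T(\gamma_1)+t+T(\gamma_2)\ge T(\gamma),\qquad J(\gamma_1)+g(t,u'-u)+J(\gamma_2)\le J(\gamma)+\eta .
\]
\end{itemize}
\end{lemma}
\begin{proof}
To obtain (ii), it is enough to replace $\gamma$, at an extra cost $C\eta_m(J(\gamma))$ and with no loss of duration, by three parts of the following form. The outer parts are $\eta$-realizable polygons. The middle part starts and ends on the edge. It is a polygon if $\gamma$ is a polygon. If $\gamma$ is a bundle, it consists of a bundle and boundedly many $\eta$-realizable polygons. Indeed, all phases visited lie in the $A$-class of $j$, so we can insert switches to and from $j$ at both junctions. The middle part then bounds $g$, by Lemma \ref{le:straight} or by subadditivity of $c^A$.

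\textit{Case $m=0$.} The edge is the whole space, and $\gamma$ itself is the middle part.

\textit{Case $m=1$.} Let $A=\{k\}$. For a polygon, take the middle part between the first and last vertices on the edge. All other moves have type $\emptyset$, and fewer than $2s_0$ of them change the $\emptyset$-class. By Lemma \ref{le:straight} for $\emptyset$, each stretch within one $\emptyset$-class can be replaced by one segment and one switch, at no extra cost. The segment stays in the convex set $\X^A$. Now apply Lemma \ref{le:real}(i) and (ii). If no vertex lies on the edge, we obtain (i).

For a bundle, record the first and last times with $x_k\le M$, the step after the last such time, and the steps outside this interval that change the $\emptyset$-class. After cutting, the middle part is contained in a bundle whose ends are within distance $M$ of the edge. We join them to the edge and back at cost $C$. The rest consists of boundedly many single steps and of stretches contained in bundles of $W^\emptyset$, each within one $\emptyset$-class. By (\ref{eq:crude}) and $\ell\le f$, such a stretch can be replaced by one segment and one switch at extra cost $C$. We conclude as for polygons.

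\textit{Case $m\ge2$.} Put $N=\lceil(2+J(\gamma))^{1/(m+1)}\rceil$, and let $\epsilon$ be a small constant. If $\gamma$ is a polygon, use (\ref{eq:ell}) to lengthen durations until all speeds are at most $M$. Each segment then costs at most $C$ times its duration.

Cut $N$ successive pieces from the beginning of $\gamma$, and then $N$ from its end. If the current end point is $x$ and $r=|x_A|$, the next piece has duration $\epsilon(1+r)$, rounded up for a bundle. If less than this remains, take the remainder as a last, short piece and stop. The cuts of a bundle cost at most $CN\log N$ in total. There are at most $2N$ pieces, and their costs $J_a$ sum to at most $CN^{m+1}$. By concavity of $J\mapsto J^{(m-2)/m}$,
\begin{equation}
N\log N+\sum_a\omega_{m-1}(J_a)+N^{-2}\sum_aJ_a\le CN^{m-1}\log^3N\le C\eta_m(J(\gamma)).
\label{eq:balance}
\end{equation}

For a polygon, the bound on speeds shows that all pieces are flat, and that all except a short one are full. For a bundle, we replace the pieces by polygons with these properties. A piece of one step is replaced as described earlier. A piece of $n\ge2$ steps has $n\le2\epsilon(1+r)$. Choose $k\in A$ with $x_k=r$. For small $\epsilon$, all paths of the piece stay in $x_k>M$, so it is a bundle of $W^{A\setminus\{k\}}$. Proposition \ref{pr:compare}(ii) replaces it, at extra cost $C\omega_{m-1}(J_a)$, by a polygon of duration at least $n$ and cost at most $Cn$. For small $\epsilon$, this polygon has length at most $r/2$. Hence it is a flat $A$-polygon, and it is full unless the piece was short.

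If the pieces exhaust $\gamma$, then Lemma \ref{le:real}(iii) and (\ref{eq:balance}) give (i). Otherwise, apply Lemma \ref{le:split} to the first $N$ pieces and to the last $N$ pieces. The two new visits to the edge delimit the required middle part, and (\ref{eq:balance}) bounds all errors.
\end{proof}

\subsection{Motion along the edge and proof of the upper bound}

\begin{lemma} \label{le:edge}
For every $j\in S_0$ and $\xi\in\R_+\times\E^A$, we have $f^{A,j}(\xi)\le\ell^{A,j}(\xi)+C\omega_m(\|\xi\|)$.
\end{lemma}
\begin{proof}
We omit the superscripts.

\textit{Step 1.} If $\|\xi\|$ exceeds a constant $R_0$, we claim that there is a finite decomposition
\begin{equation}
\xi=\sum_a\xi_a,\qquad\|\xi_a\|\le\|\xi\|/2,\qquad\sum_af(\xi_a)\le f(\xi)+C\eta_m(\|\xi\|).
\label{eq:halve}
\end{equation}
Let $\xi=(t,v)$. Cut the bundle that defines $f(\xi)$ into $Q$ bundles of nearly equal duration, and apply Lemma \ref{le:normal} to each. Whenever alternative (ii) occurs, take the duration and displacement of its middle part as one of the $\xi_a$. After translations along the edge, all the remaining polygons join into one polygon $\gamma$, from $(0,j)$ to some $(v_0,j)$ with $v_0\in\E^A$. It is $CQ\eta_m(\|\xi\|)$-realizable. Scaling it by $1/Q$ gives
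\[
Q\,f\bigl(T(\gamma)/Q,\,v_0/Q\bigr)\le J(\gamma)+CQ^2\eta_m(\|\xi\|).
\]
Add to the list $Q$ copies of $(T(\gamma),v_0)/Q$ and the vector $(0,v-\lfloor v\rfloor)$. The displacements now sum to $v$. The durations sum to at least $t$, and decreasing them does not increase $f$.

Each of the $Q$ bundles costs at most $C(1+\|\xi\|/Q)$, and $\eta_m(J)\le C(1+J)$. By (\ref{eq:ell}), it follows that $\|\xi_a\|\le C(1+\|\xi\|/Q)$ for every $a$, with $C$ independent of $Q$. Choosing first $Q$ and then $R_0$ large proves (\ref{eq:halve}).

\textit{Step 2.} For $R\ge R_0$, define the subadditive and positively homogeneous function
\[
f_R(\xi)=\inf\Bigl\{\sum_ap_af(\xi_a);\ p_a\ge0,\ \|\xi_a\|\le R,\ \sum_ap_a\xi_a=\xi\Bigr\}.
\]
We have $f_R\le f$ on $\|\xi\|\le R$. Suppose that $f_R\le bf$ on $\|\xi\|\le2^iR$. By (\ref{eq:halve}) and $f(\xi)\ge c\|\xi\|$, the same holds on $\|\xi\|\le2^{i+1}R$ with $b$ multiplied by $1+C\eta_m(2^iR)/(2^iR)$. By (\ref{eq:sums}), $f_R\le(1+C\eta_m(R)/R)f$ everywhere. Homogeneity then gives
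\begin{equation}
f_R\le(1+C\eta_m(R)/R)\,\ell .
\label{eq:hull}
\end{equation}

\textit{Step 3.} For large $\|\xi\|$, take $R=\|\xi\|/(2d+4)$. By (\ref{eq:hull}) and Carath\'eodory's theorem for cones, $\xi=\sum_ap_a\xi_a$ with at most $d+2$ terms, $\|\xi_a\|\le R$, and
\[
\sum_ap_af(\xi_a)\le\ell(\xi)+C\eta_m(\|\xi\|).
\]
Put $\xi'=\sum_a(p_a-\lfloor p_a\rfloor)\xi_a$, so that $\|\xi'\|\le\|\xi\|/2$. We have
\[
f(\xi)\le\sum_a\lfloor p_a\rfloor f(\xi_a)+f(\xi'),\qquad\ell(\xi')\le\sum_a(p_a-\lfloor p_a\rfloor)f(\xi_a).
\]
Hence $f(\xi)-\ell(\xi)\le f(\xi')-\ell(\xi')+C\eta_m(\|\xi\|)$. Iterate until the norm is bounded, and use (\ref{eq:sums}).
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:compare}]
A polygon or a path changes its $A$-class fewer than $s_0$ times. Cut the route at these switches or steps. Each is handled at cost $C$, by (\ref{eq:crude}) or by replacing one step. Apply Lemma \ref{le:normal} to the remaining parts. For (i), use the realizability of the resulting polygons, and use Lemma \ref{le:edge} between $u$ and $u'$. For (ii), join $u$ to $u'$ by a segment of type $A$ and use $\ell\le f$. This completes the induction.
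\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
We may assume that $L$ is large. Take $A=D$ and $o=(0,j)$. Since $[W]_{o,o}>0$, we have $[W^n]_{o,o}^{1/n}\to\rho(W)$, and so $\ell^{D,j}(t,0)\le-t\log\rho(W)$. Also $\rho(W)<1$. For $t\ge1$, Lemma \ref{le:edge} therefore gives an integer $n\in[t,C_1t]$ such that
\[
[W^n]_{o,o}\ge\rho(W)^ne^{-C\omega_d(t)} .
\]
Choose $t=L/(C_1M)$. Paths of $P$ from $o$ with at most $Mn$ steps stay in the box, so
\[
[W^n]_{o,o}=\kappa^n[(I+P_L)^{Mn}]_{o,o}\le\kappa^n(1+\spr(P_L))^{Mn}.
\]
By (\ref{eq:rhoW}), $\log(1+\rho(P))-\log(1+\spr(P_L))\le C\omega_d(L)/L$. Since $\rho(P)\le C$, the theorem follows.
\end{proof}

\section{Matrices whose truncations converge slowly} \label{sec:lower}

In this section, constants depend only on $d$, and $\zeta=1/(512d^2)$.

\begin{theorem} \label{th:lower}
\begin{itemize}
\item[(i)] Let $d\ge2$. For every $L\ge1$, some $P\in\scrM(d,2d,1,\zeta)$ satisfies $\Delta_L(P)\ge cL^{-2/(d+1)}$.
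\item[(ii)] Let $d\ge22$ and $p=d-4\lceil\log_2d\rceil$. For every $L\ge1$, some $P\in\scrM(d,1,1,\zeta)$ satisfies $\Delta_L(P)\ge cL^{-2/(p+1)}$.
\item[(iii)] Let $d=3q$ with $q\ge1$. There is one $P\in\scrM(d,1,1,\zeta)$ that satisfies $\Delta_L(P)\ge cL^{-2/(q+1)}$ for all $L\ge1$.
\end{itemize}
\end{theorem}

\subsection{From flows to matrices}

A \textit{scheme} is a finite set of regimes $\alpha$. Each regime has a nonempty set $D_\alpha\subset D$, the face $\F_\alpha=\{x\in\R_+^d;\,x_k=0\mbox{ for }k\notin D_\alpha\}$, and a velocity $v_\alpha$ supported on $D_\alpha$ with $|v_\alpha|\le1$. We use two kinds.
\begin{itemize}
\item A \textit{phase scheme} has $2d$ regimes, all with $D_\alpha=D$. A change from $\alpha$ to $\beta$ is permitted on a specified nonempty union of boundary hyperplanes.
\item In a \textit{face scheme}, no $D_\alpha$ is contained in another. A change from $\alpha$ to $\beta$ is permitted on all of $\F_\alpha\cap\F_\beta$.
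\end{itemize}
A \textit{flight} of duration $t$ in regime $\alpha$ is a motion from $x$ to $x+tv_\alpha$ within $\F_\alpha$. An \textit{itinerary} is a finite sequence of flights, permitted changes and \textit{jumps}, which are arbitrary displacements in $\R_+^d$. Put $\epsilon_0=1/(48d)$. The next condition concerns numbers $K,N\ge1$ and smooth functions $F_\alpha$ on $\F_\alpha\cap[0,L]^d$.

\begin{condition} \label{cond:scheme}
\begin{itemize}
\item[(b1)] $\langle v_\alpha,\nabla F_\alpha\rangle\ge1$, and the second partial derivatives of $F_\alpha$ are at most $\epsilon_0$ in modulus.
\item[(b2)] $|\nabla F_\alpha|\le KN$, and $|F_\alpha-F_\beta|\le KN^2$ wherever a change from $\alpha$ to $\beta$ is permitted.
\item[(b3)] There are closed itineraries whose total jump length is an arbitrarily small fraction of their total flight duration.
\end{itemize}
\end{condition}

\begin{lemma} \label{le:scheme}
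A phase scheme determines a matrix $P\in\scrM(d,2d,1,\zeta)$, and a face scheme a matrix $P\in\scrM(d,1,1,\zeta)$, with the following properties. Under (b3), $\rho(P)\ge1$. Under (b1) and (b2), $\spr(P_L)\le1-cN^{-2}$, where $c$ depends only on $d$ and $K$.
\end{lemma}

The proof is in Appendix \ref{app:scheme}. In (b1), a positive constant lower bound will be enough, because we can multiply all $F_\alpha$ by a constant and our second derivatives can be made arbitrarily small. A dot denotes the derivative along the velocity of the regime under discussion.

\subsection{Nested loops}

\begin{proof}[Proof of Theorem \ref{th:lower}(i)]
Let $N=\max\{N_0,L^{1/(d+1)}\}$, where $N_0$ is a large constant. We define a phase scheme with regimes $k^+$ and $k^-$ for $2\le k\le d+1$. With the convention $e_{d+1}=0$, the velocities are
\[
v_{k^+}=e_1-e_k,\qquad v_{k^-}=-e_1+(1-N^{-1})e_k+N^{-1}e_{k-1},
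\]
where the last term is omitted for $k=2$. All changes are permitted on $x_1=0$. The change from $k^+$ to $k^-$ is also permitted on $x_{k'}=0$, where $k'=\max\{k-1,2\}$. Thus the content of coordinate $k$ is carried to coordinate $1$ and back, and a fraction $1/N$ leaks out in each round. For $k\ge3$ it leaks into coordinate $k-1$, which must be emptied before another round can be completed.

To verify (b3), suppose that $x_k=r$ and that all lower coordinates vanish. Fly in $k^+$ and then in $k^-$, each for time $r$. This leaves $(1-1/N)r$ in coordinate $k$. If $k\ge3$, it also leaves $r/N$ in coordinate $k-1$, which we remove recursively. Repeat many times, and remove the rest of $x_k$ by a jump. By induction on $k$, this empties coordinate $k$ with arbitrarily small total jump length. From the origin, flights of unit duration in $(d+1)^+$ and $(d+1)^-$ lead to $e_d/N$. Emptying coordinate $d$ closes the itinerary.

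For $2\le k\le d$, let $m_k=x_k+x_1$ in the regimes $k^\pm$, and $m_k=x_k$ in the others. Then $\dot m_k=-1/N$ in $k^-$, $\dot m_k=1/N$ in $(k+1)^-$, and $\dot m_k=0$ otherwise. Put
\[
w_k=\exp(-m_k/N^k),\qquad H_k=-N^{k+1}w_k\qquad(2\le k\le d),
\]
and $w_1=0$, $w_{d+1}=1$. Then $\dot H_k=-w_k$ in $k^-$, $\dot H_k=w_k$ in $(k+1)^-$, and $\dot H_k=0$ otherwise.

For $2\le k\le d+1$, let $G_k=-x_1w_k(1-w_{k-1})$ in $k^-$, and $G_k=0$ in the other regimes. On $[0,N^{d+1}]^d$ we have $x_1w_k\le N^k$ in $k^-$. Hence, in that regime,
\[
\dot G_k=w_k(1-w_{k-1})-x_1\dot w_k(1-w_{k-1})+x_1w_k\dot w_{k-1}\ge w_k-2w_{k-1}-N^{-1}.
\]
Define
\[
F=\Bigl(x_1-2N\sum_{k=2}^d(k-1)m_k\Bigr)+2d\Bigl(\sum_{k=2}^{d+1}2^{d+1-k}G_k+\sum_{k=2}^d2^{d+1-k}H_k\Bigr).
\]
The derivative of the first bracket is $1-2d$ in $(d+1)^-$, and $1$ in every other regime. In the derivative of the second bracket, the terms $w_2,\dots,w_d$ cancel. That derivative is zero in $k^+$, at least $-C/N$ in $k^-$ for $k\le d$, and at least $1-1/N$ in $(d+1)^-$. Therefore $\dot F\ge1-C/N\ge1/2$ in all regimes.

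Each partial derivative of $w_k$ brings a factor at most $N^{-k}$. It follows that the first partial derivatives of $G_k$, $H_k$ and $F$ are $O(N)$, and the second ones are $O(1/N)$. On $x_1=0$, the function $F$ does not depend on the regime. The difference $F_{k^-}-F_{k^+}$ is a constant multiple of $G_k$. This vanishes on $x_{k-1}=0$ for $k\ge3$, and $|G_2|\le N^2$. Thus (b1) and (b2) hold, and Lemma \ref{le:scheme} gives $\Delta_L(P)\ge cN^{-2}$.
\end{proof}

\subsection{Matrices with one phase}

\begin{proof}[Proof of Theorem \ref{th:lower}(ii)]
Take the preceding scheme and its functions $F_{k^\pm}$ in dimension $p\ge2$, with $N=\max\{N_0,(2L)^{1/(p+1)}\}$. We store its first coordinate in a set of coordinates that identifies the regime.

The new coordinates are $2,\dots,p+1$, together with two disjoint sets $U$ and $V$, each of size $2\lceil\log_2d\rceil$. For $2\le k\le p+1$, choose distinct sets $U_k\subset U$ and distinct sets $V_k\subset V$, all of size $\lceil\log_2d\rceil$. For a large constant $K_1$, put $\sigma=K_1N$ and define the smoothed minimum
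\[
y_k=-\sigma\log\Bigl(|U_k|^{-1}\sum_{i\in U_k}e^{-x_i/\sigma}\Bigr).
\]
Define $z_k$ in the same way from $V_k$, and write $\hat x=(x_2,\dots,x_p)$. Each $k$ has three regimes:
\[
\begin{array}{lll}
D_\alpha&v_\alpha&F_\alpha\\[2pt]
\{k,\dots,p+1\}\cup U_k&v_{k^+}\mbox{ with $1_{U_k}$ for $e_1$}&F_{k^+}(y_k,\hat x)\\
\{k+1,\dots,p+1\}\cup U_k\cup V_k&1_{V_k}-1_{U_k}&F_{k^+}(y_k+z_k,\hat x)+z_k/4\\
\{k',\dots,p+1\}\cup V_k&v_{k^-}\mbox{ with $1_{V_k}$ for $e_1$}&F_{k^-}(z_k,\hat x)+z_k/4
\end{array}
\]
Coordinate $p+1$ always has velocity zero. Among all the sets $D_\alpha$, only the first two in this table contain $U_k$, and only the last two contain $V_k$. The first and third contain $k$, and the second does not. Hence this is a face scheme. The itineraries used above carry over, with each flight in $k^+$ replaced by flights in the first two regimes. So (b3) holds.

The derivative of $y_k$ along $1_{U_k}$ is $1$, and likewise for $z_k$. Also $0\le y_k+z_k\le2L\le N^{p+1}$. Thus $\dot F_\alpha\ge1/4$. The first partial derivatives of $F_\alpha$ are $O(N)$, and the second ones are $O(1/N+1/K_1)$. This gives (b1) for large $N_0$ and $K_1$.

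Replacing $y_k$ and $z_k$ by the exact minima changes $F_\alpha$ by $O(N\sigma)=O(N^2)$. On the intersection of two faces, the minimum over $U_k$ or $V_k$ vanishes unless both faces contain that set. After this replacement, the first and second functions in the table agree on the common part of their faces. The second and third differ there by $O(N^2)$, because $x_{k'}=0$. For any other pair of regimes, the first arguments vanish and the functions agree. Thus (b2) holds, and Lemma \ref{le:scheme} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}(iii)]
Group the coordinates into triples $(a_i,b_i,c_i)$, $1\le i\le q$. A triple is in mode $1$, $2$ or $3$ if its velocity is $(-1,1,0)$, $(0,-1,1)$ or $(1,0,-1)$, respectively. In regime $0$, all triples are in mode $1$. In regime $(i,s)$, where $s\in\{2,3\}$, triple $i$ is in mode $s$, higher triples are in mode $1$, and lower triples have velocity zero. Let $D_\alpha$ be the support of $v_\alpha$. This is a face scheme, and it does not depend on $L$.

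Let $u_i$ be the velocity that has the triples above $i$ in mode $1$ and the others at rest. We claim that, for $i<q$, a motion with velocity $u_i$ in the face spanned by its support can be replaced by an itinerary with the same ends and duration, and with arbitrarily small total jump length. For $i=0$, the motion is a flight. For $i\ge1$, divide it into parts of small duration $3\tau$ and jump to $a_i=\tau$. In each part, use $u_{i-1}$, regime $(i,2)$ and regime $(i,3)$, each for time $\tau$. At the end, jump back to $a_i=0$. The claim follows by induction. For $i=q$, the same three motions form a closed cycle, which proves (b3).

Let $N=\max\{N_0,L^{1/(q+1)}\}$, $w_0=0$ and $w_i=\exp(-(a_i+b_i+c_i)/N^{i+1})$. Then $\dot w_i=0$ in every regime. Put $G_i=-a_iw_i(1-w_{i-1})$, except that $G_1=0$ outside regime $0$. Define
\[
E_i=3G_i+(2a_i+c_i)w_i,\qquad F=\sum_{i=1}^q3^{q-i}E_i .
\]
If triple $i$ is in mode $1$, then $\dot E_i\ge w_i-3w_{i-1}$. In modes $2$ and $3$, $G_i$ vanishes on the face and $\dot E_i=w_i$. If the triple is at rest, then $\dot E_i=0$. The sum telescopes, so $\dot F\ge w_q\ge e^{-3}$ on the box. The first partial derivatives of $F$ are $O(N)$, and the second ones are $O(1/N)$. Only $G_1$ depends on the regime, and $|G_1|\le N^2$. Lemma \ref{le:scheme} completes the proof.
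\end{proof}

\section{Multi-dimensional QBD process} \label{sec:QBD}

Let $P$ be the transition probability matrix of a $d$-dimensional QBD process, that is, a stochastic matrix with the block structure in (a1). For a nonempty set $\alpha\subset D$, removing the boundaries $x_k=0$, $k\in\alpha$, gives a Markov additive process (MA-process). We assume the following, which is implied by Assumptions 3.1 and 3.4 of \cite{Ozawa16}.

\begin{assumption} \label{as:irr}
The QBD process and all these MA-processes are irreducible.
\end{assumption}

\begin{lemma} \label{le:QBD}
Under Assumption \ref{as:irr}, $P\in\scrM(d,s_0,M,\delta)$ for some $M$ and $\delta$.
\end{lemma}
\begin{proof}
There are finitely many distinct blocks, so only (a3) needs proof. Suppose that the number of steps needed from $(x^n,j)$ to $(x^n+l,j)$ tends to infinity, for a fixed $j$ and a fixed $l=\pm e_k$. Pass to a subsequence on which the coordinates in some set $\alpha$ tend to infinity and the others are constant. Irreducibility of $P$ excludes $\alpha=\emptyset$. The MA-process for $\alpha$ has a path with the required phases and displacement. For large $n$, its translate starting at $x^n$ is a path of $P$, which is a contradiction.
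\end{proof}

Fix $\emptyset\ne\alpha\subsetneq D$ and $k\in\alpha$, and put $m=d-|\alpha|$. Let $A_l$, $l\in\{-1,0,1\}^\alpha$, be the kernel of the MA-process. These are matrices on $\Z_+^m\times S_0$. For $\theta\in\R^\alpha$, put
\[
P^\alpha_*(\theta)=\sum_le^{\langle l,\theta\rangle}A_l,\qquad\chi(\theta)=\rho(P^\alpha_*(\theta)),\qquad\chi_L(\theta)=\spr(P^\alpha_*(\theta)_L),
\]
and
\[
\bar\theta=\max\{\theta_k;\ \chi(\theta)\le1\},\qquad\bar\theta_L=\max\{\theta_k;\ \chi_L(\theta)\le1\}.
\]
Under the assumptions of \cite{Ozawa16}, Theorem 3.1 there states that the stationary distribution $\nu$ satisfies $\liminf_nn^{-1}\log\nu_{x+ne_k,j}\ge-\bar\theta$. For $\alpha=\{k\}$, Lemma 2.5 there identifies $e^{\bar\theta}$ with the convergence parameter of the rate matrix in direction $k$.

\begin{theorem} \label{th:QBD}
Under Assumption \ref{as:irr}, put $r_L=L^{-2/(m+1)}\log^3L$. The following hold for all large $L$, with $C$ depending on $P$.
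\begin{itemize}
\item[(i)] If $\min\chi<1$, then $0\le\bar\theta_L-\bar\theta\le Cr_L$.
\item[(ii)] Otherwise, $\{\chi\le1\}=\{0\}$ and $0\le\bar\theta_L-\bar\theta\le Cr_L^{1/2}$.
\end{itemize}
\end{theorem}
\begin{proof}
By (a3), $P^\alpha_*(\theta)$ has a closed path at $(0,j)$ with at most $M$ steps and weight at least $\delta^Me^{|\theta|}$. Hence, for $L\ge M$, the sets $\{\chi_L\le1\}$ lie in one compact set. They contain $\{\chi\le1\}$, which contains $0$ because $P^\alpha_*(0)$ is stochastic. On that compact set, the matrices $P^\alpha_*(\theta)$ belong to one class $\scrM(m,s_0,M,\delta')$. So Theorem \ref{th:upper} gives $\chi-\chi_L\le Cr_L$ there.

Put $g=(1+\chi)^M$. By (\ref{eq:cosh}) with $A=D\setminus\alpha$, and by the argument for (\ref{eq:rhoW}), $g$ is a convex function plus a positive multiple of $\sum_{i\in\alpha}\cosh\theta_i$. Thus $g$ is strongly convex. Let $\theta^*$ be its unique minimizer, and let $\theta$ attain $\bar\theta_L$. Then $g(\theta)\le2^M+Cr_L$.

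In case (i), $g(\theta^*)<2^M$. By convexity, moving $\theta$ a fraction $O(r_L)$ of the way to $\theta^*$ brings it into $\{\chi\le1\}$. In case (ii), $\theta^*=0$ and $g(0)=2^M$. Strong convexity then gives $\{\chi\le1\}=\{0\}$ and $c|\theta|^2\le Cr_L$.
\end{proof}

In particular, in case (i) with $\alpha=\{k\}$, the error in $\bar\theta$ is $O(L^{-2/d}\log^3L)$.

\section{Concluding remark} \label{sec:conclusion}

Theorems \ref{th:upper} and \ref{th:lower}(i) determine the exponent of the uniform bound in every dimension $d\ge2$. They leave the power of the logarithm open, and also two finer exponents. For one-phase matrices and $d\ge22$, we know only that the best uniform exponent lies between $2/(d+1)$ and $2/(d+1-4\lceil\log_2d\rceil)$. If the constant is allowed to depend on the individual matrix and $3$ divides $d$, the best exponent lies between $2/(d+1)$ and $6/(d+3)$. We have not shown that the rates in Theorem \ref{th:QBD} are optimal under Assumption \ref{as:irr}.

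\begin{thebibliography}{99}
\bibitem{Alexander97} K.S.~Alexander, Approximation of subadditive functions and convergence rates in limiting-shape results, \textit{Ann.\ Probab.} 25 (1997), 30--55.
\bibitem{Bean10} N.~Bean and G.~Latouche, Approximations to quasi-birth-and-death processes with infinite blocks, \textit{Adv.\ Appl.\ Probab.} 42 (2010), 1102--1125.
\bibitem{Dupuis95} P.~Dupuis and R.S.~Ellis, The large deviation principle for a general class of queueing systems I, \textit{Trans.\ Amer.\ Math.\ Soc.} 347 (1995), 2689--2751.
\bibitem{Fayolle95} G.~Fayolle, V.A.~Malyshev and M.V.~Menshikov, \textit{Topics in the Constructive Theory of Countable Markov Chains}, Cambridge University Press, 1995.
\bibitem{Gamarnik07} D.~Gamarnik, On the undecidability of computing stationary distributions and large deviation rates for constrained random walks, \textit{Math.\ Oper.\ Res.} 32 (2007), 257--265.
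\bibitem{Ignatiouk01} I.~Ignatiouk-Robert, Sample path large deviations and convergence parameters, \textit{Ann.\ Appl.\ Probab.} 11 (2001), 1292--1329.
\bibitem{Ignatiouk05} I.~Ignatiouk-Robert, Large deviations for processes with discontinuous statistics, \textit{Ann.\ Probab.} 33 (2005), 1479--1508.
\bibitem{Ignatiouk06} I.~Ignatiouk-Robert, On the spectrum of Markov semigroups via sample path large deviations, \textit{Probab.\ Theory Related Fields} 134 (2006), 44--80.
\bibitem{Kingman61} J.F.C.~Kingman, A convexity property of positive matrices, \textit{Quart.\ J.\ Math.} 12 (1961), 283--284.
\bibitem{Kroese04} D.P.~Kroese, W.R.W.~Scheinhardt and P.G.~Taylor, Spectral properties of the tandem Jackson network, seen as a quasi-birth-and-death process, \textit{Ann.\ Appl.\ Probab.} 14 (2004), 2057--2089.
\bibitem{Ozawa16} T.~Ozawa, Convergence parameters of nonnegative block tri-diagonal matrices and their application to multi-dimensional QBD processes, arXiv:1611.02434. Numbers refer to the version with this title.
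\bibitem{Seneta06} E.~Seneta, \textit{Non-negative Matrices and Markov Chains}, revised printing, Springer, 2006.
\bibitem{Simon83} B.~Simon, Semiclassical analysis of low lying eigenvalues I, \textit{Ann.\ Inst.\ H.\ Poincar\'e Sect.\ A} 38 (1983), 295--308.
\bibitem{Spitzer56} F.~Spitzer, A combinatorial lemma and its application to probability theory, \textit{Trans.\ Amer.\ Math.\ Soc.} 82 (1956), 323--339.
\end{thebibliography}

\appendix

\section{Strong convexity and proof of Lemma \ref{le:second}} \label{app:convex}

If $A=D$, then $v=w=0$ and the lemma follows from homogeneity. Assume $A\ne D$. For $\theta\in\E^A$, consider the matrix on $\Z_+^A\times S_0$ with blocks $\sum_ve^{\langle\theta,v\rangle}W^A_{x,y+v}$, where $v$ runs over the lattice points of the edge. Restrict it to the irreducible class of $(0,j)$, and let $e^{\Lambda(\theta)}$ be the reciprocal of its convergence parameter.

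Subtract $2\delta_0\sum_{k\notin A}\cosh\theta_k$ from the diagonal. All elements remain nonnegative combinations of exponentials in $\theta$, and the diagonal remains positive. By Kingman's theorem \cite{Kingman61}, each finite principal submatrix then has a log-convex spectral radius. Taking the supremum, we obtain
\begin{equation}
e^{\Lambda(\theta)}=\chi_0(\theta)+2\delta_0\sum_{k\notin A}\cosh\theta_k ,
\label{eq:cosh}
\end{equation}
with $\chi_0$ log-convex. Hence $\Gamma=\{\Lambda\le0\}$ is convex, and $e^{|\theta|}\le1/\delta_0$ on $\Gamma$.

Fix $\theta\in\Gamma$, and bound $\log\chi_0$ below by a supporting affine function at $\theta$. Then (\ref{eq:cosh}) gives $e^{\Lambda(\theta+h)-\Lambda(\theta)}\ge\mathrm{E}\,e^{\langle h,Z\rangle}$. Here $Z$ is a random vector with finitely many values, which takes each value $\pm e_k$, $k\notin A$, with probability at least $\delta_0^2$. At one of these values, $|\langle h,Z-\mathrm{E}Z\rangle|\ge|h|$. Since $e^u-1-u$ is nonnegative and increases with $|u|$ on each half-line,
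\begin{equation}
\Lambda(\theta+h)\ge\Lambda(\theta)+\langle h,\mathrm{E}Z\rangle+c|h|^2\qquad(\theta,\theta+h\in\Gamma).
\label{eq:strong}
\end{equation}

For $a\ge0$, the linear function $at+\langle\theta,v\rangle$ lies below $\ell$ if and only if $\Lambda(\theta)\le-a$. To see this, write $q_n(v)=[(W^A)^n]_{(0,j),(v,j)}$, and note that $\ell(n,v)\le-\log q_n(v)$. If the linear function lies below $\ell$, then $\sum_ve^{\langle\theta,v\rangle}q_n(v)\le(2Mn+1)^de^{-an}$, so $\Lambda(\theta)\le-a$. Conversely, $\Lambda(\theta)\le-a$ gives $e^{\langle\theta,v\rangle}q_n(v)\le e^{-an}$ for all $n$ and $v$, which yields the bound on $\ell$.

The function $\ell$ is convex, positively homogeneous and nondecreasing in $t$. So it is supported by such a linear function at every point with $t>0$, and
\[
\ell(t,v)=\max_{\theta\in\Gamma}\{\langle\theta,v\rangle-t\Lambda(\theta)\}.
\]
Let $\theta'$ and $\theta''$ be maximizers for the two terms on the left in Lemma \ref{le:second}, and put $\theta=p\theta'+(1-p)\theta''$. By (\ref{eq:strong}), the sum of those terms is at most
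\[
\langle\theta,v\rangle-t\Lambda(\theta)+\langle\theta'-\theta'',w\rangle-c\,tp(1-p)|\theta'-\theta''|^2 .
\]
The first two terms together are at most $\ell(t,v)$, and the last two at most $C|w|^2/(p(1-p)t)$. \qed

\section{Proof of Lemma \ref{le:scheme}} \label{app:scheme}

\textit{The matrices.} For $k\in D_\alpha$, put
\[
\pi_\alpha(\pm e_k)=\frac{1\pm\langle v_\alpha,e_k\rangle/2}{2|D_\alpha|}.
\]
This is a probability distribution with mean $v_\alpha/(2|D_\alpha|)$.

For a phase scheme, the phases are the regimes. In phase $\alpha$, the level moves with the weights $\pi_\alpha$, and steps that leave the orthant are deleted. Each permitted change to another phase has weight $\zeta$ and leaves the level fixed. We set $\mu_\alpha=\pi_\alpha$.

For a face scheme, let $\Omega_\alpha$ be the set of lattice points with support $D_\alpha$, and let $\Omega=\bigcup_\alpha\Omega_\alpha$. A step $\pm e_k$ within one $\Omega_\alpha$ has weight $p_\alpha\pi_\alpha(\pm e_k)$. Every other step $\pm e_k$ in the orthant has weight $\zeta$. To choose $p_\alpha$, let the coordinates in $D_\alpha$ range over $\Z$. Consider the paths from $0$ that start by increasing a coordinate outside $D_\alpha$, and stop when all such coordinates are zero again. With weight $\zeta$ per step, their total weight is at most $\sum_{n\ge2}(2d\zeta)^n<1/2$. Call it $1-p_\alpha$. These paths and the single steps of weight $p_\alpha\pi_\alpha$ form a probability distribution $\mu_\alpha$.

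In both cases, $P$ belongs to the stated class. Under $\mu_\alpha$, the displacement $l$ and the number of steps $n$ satisfy
\begin{equation}
\mathrm{E}\,l=b_\alpha v_\alpha,\qquad\frac1{4d}\le b_\alpha\le1,\qquad\mathrm{E}\,n^2\le\mathrm{E}\,e^n\le3 .
\label{eq:moments}
\end{equation}
Here we use that the longer paths have mean displacement zero, by symmetry.

\medskip
\textit{The bound on $\rho(P)$.} Take a closed itinerary of duration $1$ whose jumps have total length at most $\epsilon$. Translate each flight slightly in the direction $1_{D_\alpha}$, which adds jumps of total length at most $\epsilon$. Scale by a large $s$. Follow a flight of duration $st$ by $\lceil st/b_\alpha\rceil$ independent paths with law $\mu_\alpha$. By the strong law of large numbers, with probability tending to one, the coordinates in $D_\alpha$ stay positive, the end point has error $o(s)$, and the number of steps is $O(s)$. The jumps, the end point errors and the changes of regime can be made by paths of total weight at least $e^{-C\epsilon s}$. Hence $[P^n]_{z,z}\ge e^{-C\epsilon s}$ for some state $z$ and some $n\in[s,Cs]$. Since $[P^n]_{z,z}\le\rho(P)^n$ and $\epsilon$ is arbitrary, $\rho(P)\ge1$.

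\medskip
\textit{The bound on $\spr(P_L)$.} Let $\lambda=c_1N^{-2}$, where $c_1$ is small and depends on $d$ and $K$. For $x\in\F_\alpha\cap[0,L]^d$, put
\[
Y=\exp\bigl(-\lambda\langle l,\nabla F_\alpha(x)\rangle+\lambda\min\{\epsilon_0n^2,2KNn\}+\epsilon_0\lambda n\bigr).
\]
By Taylor's formula, $Y\ge e^{\epsilon_0\lambda n-\lambda(F_\alpha(x+l)-F_\alpha(x))}$ whenever $x+l$ lies in the box. Also $|\log Y|\le4KN\lambda n$. Using $e^u\le1+u+u^2e^{|u|}$, (\ref{eq:moments}) and (b1), we obtain
\begin{equation}
\mathrm{E}\,Y\le1-\frac{\lambda}{4d}+6\epsilon_0\lambda+CK^2N^2\lambda^2\le1 .
\label{eq:tilt}
\end{equation}
Moreover, $Y\ge1/2$ when $n=1$.

For a phase scheme, let $h(x,\alpha)=e^{-\lambda F_\alpha(x)}$. We claim that $e^{\epsilon_0\lambda}P_Lh\le h$. At a state with no zero coordinate, this follows from (\ref{eq:tilt}). At any other state, a deleted step removes at least $1/(8d)$ from $\mathrm{E}\,Y$. By (b2), the changes of phase add at most $4d\zeta\le1/(8d)$. This proves the claim, and so $\spr(P_L)\le e^{-\epsilon_0\lambda}$.

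For a face scheme, put $b=1/(32d)$. For $x\in\Omega_\alpha$ in the box, let
\[
\tau(x)=\min_{k\in D_\alpha}x_k,\qquad h(x)=e^{-\lambda F_\alpha(x)}\bigl(1-\tfrac12b^{\tau(x)}\bigr).
\]
A \textit{passage} is a path of $P_L$ from $\Omega$ up to its next visit to $\Omega$. We show that
\begin{equation}
\sum_{\mbox{\scriptsize passages from }x}(\mbox{weight})\;e^{\epsilon_0\lambda n}\,h(y)\le h(x),
\label{eq:passage}
\end{equation}
where $n$ is the number of steps and $y$ is the end point. Divide both sides by $e^{-\lambda F_\alpha(x)}$, and write $\tau=\tau(x)$.

Call a passage regular if its coordinates in $D_\alpha$ stay positive. Since no other $D_\beta$ contains $D_\alpha$, a regular passage is a translate of a path of $\mu_\alpha$, with the same weight. A single step that lowers a smallest coordinate in $D_\alpha$ contributes at least $1/(16d)=2b$ to $\mathrm{E}\,Y$. If $\tau\ge2$, the second factor of $h$ at its end point is $1-\frac12b^{\tau-1}$. If $\tau=1$, this step is not regular and is omitted. In both cases, (\ref{eq:tilt}) shows that the regular passages contribute at most $1-b^\tau$.

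Any other passage has $n\ge\tau$ steps, all of weight $\zeta$. If it ends at $y\in\Omega_\beta$, the coordinatewise minimum of $x$ and $y$ lies in $\F_\alpha\cap\F_\beta$. So (b2) gives $|F_\alpha(x)-F_\beta(y)|\le KNn+KN^2$. For small $c_1$, these passages therefore contribute at most
\[
\sum_{n\ge\tau}(2d\zeta)^n2^n=\sum_{n\ge\tau}(b/4)^n\le\tfrac12b^\tau .
\]
This proves (\ref{eq:passage}). A closed path of $n$ steps at $x\in\Omega$ consists of at most $n$ passages, so iterating (\ref{eq:passage}) gives $e^{\epsilon_0\lambda n}[P_L^n]_{x,x}\le n$. Since $P_L$ is irreducible, $\spr(P_L)\le e^{-\epsilon_0\lambda}\le1-cN^{-2}$. \qed

\end{document}
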